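# CONTINUUM LIMITS OF SUCCESSIVE CONVEX RELAXATIONS OF NONCONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a compact subset of a convex body $C_0\subset\mathbb R^n$, $n\ge2$, described by the quadratic inequalities that exclude all open balls of radius at most $\epsilon$ missing $F$. We determine the limit, as $\epsilon\to0$, of the successive semidefinite programming (SDP) and linear programming (LP) relaxation methods of Kojima and Tunçel. For as long as the limit has interior points,

(a) with spherical valid inequalities, iterate number $\lfloor t/\epsilon^2\rfloor$ converges to a flow of convex bodies whose speed is determined by circumscribed balls;

(b) with rank-2 valid inequalities, iterate number $\lfloor t/\epsilon^4\rfloor$ converges to a different flow, whose speed is determined by curvature and inscribed ellipsoids.

Both flows are nonlocal and have the convex hull of $F$ as an obstacle. We prove that they exist and are unique in the viscosity sense. Neither depends on whether the semidefiniteness constraint is imposed. For $F=\emptyset$, their lifetimes give the exact leading term of the number of iterations needed to detect infeasibility. In that case we solve the first flow explicitly and determine the lifetime of the second up to factors depending only on $n$.

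**Key words.** successive convex relaxation, lift-and-project, semidefinite programming, nonlocal curvature flow, viscosity solution, matrix geometric mean

**AMS subject classifications.** 90C26, 90C22, 90C34, 52A20, 53E10, 35D40

## 1. Introduction

Suppose that $c^\top x$ is to be maximized over a compact set $F\subset\mathbb R^n$ given by quadratic inequalities. Every compact convex set containing $F$ yields an upper bound, and the convex hull $\mathrm{c.hull}(F)$ yields the exact value. Extending the procedures of Lovász and Schrijver [16], Kojima and Tunçel [13] construct convex sets $C_0\supseteq C_1\supseteq\cdots$ as follows. One adds a family of quadratic inequalities valid for $C_k$ to the description of $F$, and takes for $C_{k+1}$ the SDP or LP relaxation of the resulting system. The SDP method converges to $\mathrm{c.hull}(F)$ with *spherical* inequalities, which describe balls containing $C_k$. Both methods converge with *rank-2* inequalities, which are products of two valid linear inequalities.

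As observed in [13], the methods apply to every compact $F$, because its complement is a union of open balls. The size of these balls is at our disposal. If we use all balls of radius at most $\epsilon$, then neither $F$ nor the limit of the $C_k$ depends on $\epsilon$, but the steps become short as $\epsilon\to0$. We ask: *what path do the iterates then follow?*

The answer is a geometric flow, which depends on the valid inequalities chosen. Consider a smooth convex body of positive curvature and a boundary point $x\notin\mathrm{c.hull}(F)$.

(a) With spherical inequalities, an iteration takes time $\epsilon^2$, and $x$ moves inward with speed
$$\frac1{2\bar r}.\tag{1.1}$$
Here $\bar r$ is the radius of the smallest ball that contains the body and touches it at $x$.

(b) With rank-2 inequalities, an iteration takes time $\epsilon^4$, and the speed is
$$\frac12\Big(\sup_E\ \operatorname{tr}(R\,\#\,A_E)\Big)^{-2}.\tag{1.2}$$
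Here $R$ is the matrix of radii of curvature at $x$, and $\#$ is the matrix geometric mean. The supremum is over the ellipsoids $E$ that lie in the body and contain $x$. The matrix $A_E$ is the shape matrix of the central section of $E$ parallel to the tangent plane.

In the plane, (1.2) equals $\kappa/(2a^2)$, where $\kappa$ is the curvature and $a$ is the largest semidiameter of such an ellipse parallel to the tangent. Our theorems require no smoothness.

Earlier work on the speed of these methods includes the slowly converging example in [13] and the upper bounds on iteration counts of Kojima and Takeda [12] and Tunçel and Xu [18]. Those bounds cover general quadratic data. Our results concern small excluded balls only, but there they give the limiting trajectory and exact leading terms for every initial body. For this class they address two questions from the last section of [13]: which invariants of the input govern convergence, and when SDP and LP perform comparably. See Goemans and Tunçel [8] for the second question in the 0-1 setting.

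Local curvature flows are known to arise from games (Kohn and Serfaty [11], Guillen and Kobzar [10]), convex hull peeling (Calder and Smart [5]), and martingale exit problems (Larsson and Ruf [14]). Closest in purpose is [9], where minimal curvature flow with an obstacle recovers a convex hull. The quantity $1/\bar r$ is the exterior ball curvature used in the noncollapsing estimates of [1]. We know of no earlier use of (1.1) or (1.2) as a law of motion.

We pass to the limit by the method of Barles and Souganidis [3]. Comparison principles for nonlocal flows, under continuity hypotheses on the speed, appear in [6]. We give a direct proof for our speeds, using Jensen's perturbation argument (see [7]) and a dilation as in [11, 14]. The main new ingredient is the boundary analysis in section 4. At depth $\delta$ inside a smooth body of positive curvature, the spherical relaxation admits a "variance" of order $\delta$, whereas the rank-2 relaxation admits one of order $\sqrt\delta$. We compute both coefficients.

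Section 2 defines the methods and the flows, and section 3 states the results. Section 4 contains the boundary analysis, which section 5 uses to prove existence, uniqueness, and convergence. Section 6 treats the detection of infeasibility. Section 7 deals with the two remaining representations of [13].

## 2. Preliminaries

### 2.1. Notation

Throughout, $n\ge2$. A *convex body* is a compact convex set with nonempty interior. We write $B(d,r)$ for a closed ball, $\mathbb S$ for the unit sphere, and $h_C(b)=\max_{x\in C}b^\top x$, with $h_\emptyset=-\infty$. Convergence of convex sets refers to the Hausdorff metric. Standard facts of convexity can be found in [17].

For $u\in\mathbb S$, a *matrix on $u^\perp$* is a symmetric matrix annihilating $u$. Its definiteness and inverse are understood on $u^\perp$. For $R\succ0$ and $A\succeq0$ on $u^\perp$, the geometric mean
$$R\#A=R^{1/2}(R^{-1/2}AR^{-1/2})^{1/2}R^{1/2}$$
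is monotone in each argument [4, Chapter 4]. It solves $SR^{-1}S=A$. Every symmetric solution satisfies $S\preceq R\#A$, because $Z\preceq(Z^2)^{1/2}$ for $Z=R^{-1/2}SR^{-1/2}$.

### 2.2. Fine ball systems and the relaxation methods

Fix a convex body $C_0$ and a compact, possibly empty, set $F\subseteq C_0$. Put $D=\mathrm{c.hull}(F)$. For each small $\epsilon>0$, let $\mathcal P^\epsilon$ be a nonempty set of functions $r^2-\|x-d\|^2$ with $0<r\le\epsilon$, all nonpositive on $F$. Put
$$v_\epsilon(x)=\sup\{p(x):p\in\mathcal P^\epsilon\}\le\epsilon^2 .$$
We call $(\mathcal P^\epsilon)$ a *fine ball system* for $F$ if $v_\epsilon/\epsilon^2\to1$ uniformly on compact subsets of $C_0\setminus F$.

The exact description of $F$ in the introduction is fine. Finite systems can also be fine: take the balls of radius $\epsilon$ that miss $F$ and are centered on a finite $o(\epsilon)$-net of $C_0$. Such systems describe outer approximations of $F$.

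Let $Q_p$ be the matrix of the quadratic part of $p$. We write the lifted matrix of [13] as $X=xx^\top+\Sigma$. An iteration is then
$$C_{k+1}=\{x:\ \exists\,\Sigma\in\mathcal K\text{ with }p(x)+Q_p\bullet\Sigma\le0\ \ \forall p\in\mathcal P^\epsilon\cup\mathcal P(C_k)\}.\tag{2.1}$$
Here $\mathcal K$ consists of the positive semidefinite matrices in the SDP method, and of all symmetric matrices in the LP method. An empty iterate stays empty. We distinguish two cases.

- **Spherical case.** $\mathcal P(C)$ is any set of quadratic functions nonpositive on $C$ that includes $\|x-d\|^2-r^2$ for every ball $B(d,r)\supseteq C$. This covers $\mathcal P^S,\mathcal P^E,\mathcal P^C$, and $\mathcal P^\sharp$ of [13]. We set $q=2$.
- **Rank-2 case.** $\mathcal P(C)$ consists of the functions $-(\alpha-b^\top x)(\alpha'-b'^\top x)$ with $\alpha\ge h_C(b)$ and $\alpha'\ge h_C(b')$. We set $q=4$.

In both cases the time step is $\tau=\epsilon^q$, and $C^\epsilon(t)$ denotes $C_{\lfloor t/\tau\rfloor}$.

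### 2.3. Variance form of an iteration

Let $C$ be nonempty, compact, and convex. Call $\Sigma\in\mathcal K$ *admissible* for $(C,x)$ if $p(x)+Q_p\bullet\Sigma\le0$ for all $p\in\mathcal P(C)$. Let $W_C(x)$ be the supremum of the traces of admissible matrices.

For $x\in C$, let $V_C(x)$ be the largest variance $\int\|y-x\|^2d\nu(y)$ of a probability measure $\nu$ on $C$ with mean $x$. Convex duality (Lim and McCann [15, Proposition 2.1]) gives
$$V_C(x)=\inf\{r^2-\|x-d\|^2:\ B(d,r)\supseteq C\}.\tag{2.2}$$

**Lemma 2.1.** *An admissible matrix exists if and only if $x\in C$, and then $W_C(x)$ is attained. In the spherical case $W_C=V_C$. In the rank-2 case, $\Sigma\in\mathcal K$ is admissible at $x\in C$ if and only if*
$$h_{C-x}(b)\,h_{C-x}(b')+b^\top\Sigma b'\ge0\qquad\forall b,b'.\tag{2.3}$$
*The iterates are compact convex sets containing $D$, and*
$$C_{k+1}=\{x\in C_k:\ W_{C_k}(x)\ge v_\epsilon(x)\}.\tag{2.4}$$

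*Proof.* In the spherical case, the trace of an admissible matrix is at most the infimum in (2.2). If $x\notin C$, this infimum is $-\infty$: take $d=-sb$ with $b^\top x>h_C(b)$, and let $s\to\infty$. If $x\in C$, the covariance matrix of a measure attaining $V_C(x)$ is admissible.

In the rank-2 case, the choice $b'=0$, $\alpha'=1$ forces $x\in C$. The constraints then reduce to (2.3), which bounds $\Sigma$ and allows $\Sigma=0$.

The constraints from $\mathcal P^\epsilon$ say that $\operatorname{tr}\Sigma\ge v_\epsilon(x)$, which proves (2.4). This set is closed, because $W_C$ is upper semicontinuous by compactness and $v_\epsilon$ is lower semicontinuous. It is a projection of a convex set of pairs $(x,X)$, and it contains $F$. ∎

The function $W_C$ increases with $C$. It is invariant under rigid motions and is multiplied by $\theta^2$ under dilation by $\theta$.

**Lemma 2.2.** *If $B(y,r)\subseteq C_k$, $0<\eta\le1$, and $2l\tau\le(\eta r)^q$, then $(1-\eta)C_k+\eta y\subseteq C_{k+l}$.*

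*Proof.* We claim that $W_B(x)^{q/2}\ge(r^q-\|x\|^q)/2$ on $B=B(0,r)$. In the spherical case this follows from $W_B(x)=r^2-\|x\|^2$. In the rank-2 case, normalize to $r=1$ and $x=\rho e_1$. The lifted matrix
$$\begin{pmatrix}1&x^\top\\x&X\end{pmatrix}=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\oplus\sqrt{1-\rho^2}\,I_{n-1}$$
is positive semidefinite and maps the self-dual Lorentz cone into itself. It therefore satisfies all rank-2 constraints, and $W_B(x)^2\ge1-\rho^2\ge(1-\rho^4)/2$.

By (2.4), one iteration lowers the $q$th power of the radius of an inscribed ball by at most $2\tau$. Apply this $l$ times to the balls $B((1-\eta)x+\eta y,\eta r)\subseteq C_k$, where $x\in C_k$. ∎

### 2.4. Two speeds and their flows

Let $u\in\mathbb S$, let $K$ be a convex body with $0\in K$ and $h_K(u)=0$, and let $R\succ0$ on $u^\perp$. For $m\in\mathbb R^n$ and $A\succeq0$ on $u^\perp$, define the possibly degenerate ellipsoid
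$$E=E(m,A)=\{(1+s)m+A^{1/2}\xi:\ \xi\in u^\perp,\ s^2+\|\xi\|^2\le1\}.$$
It contains $0$, and $h_E(b)=b^\top m+\sqrt{(b^\top m)^2+b^\top Ab}$.

We need two facts about $E$. First, if $S$ is a matrix on $u^\perp$ with $SR^{-1}S=A$, then $E$ is the convex hull of $0$ and the points
$$e(w)=\frac{2(m-Sw)}{1+w^\top Rw},\qquad w\in u^\perp.\tag{2.5}$$
Indeed, $e(w)=(1+s)m+SR^{-1/2}\xi$, where $(s,\xi)$ is the stereographic image of $-R^{1/2}w$ on the unit sphere.

Second, suppose $E\subseteq K$ and put $\mu=-u^\top m\ge0$. The identity $b^\top Ab=h_E(b)(h_E(b)-2b^\top m)$ shows that
$$h_E(u+a)\le\tfrac12a^\top Ra+o(\|a\|^2)\quad(a\in u^\perp)\qquad\Longrightarrow\qquad A\preceq\mu R.\tag{2.6}$$

Put $\bar r=\inf\{r>0:K\subseteq B(-ru,r)\}\in(0,\infty]$, and define
$$\omega(K,u,R)=\begin{cases}\max\{\bar r,\ \lambda_{\max}(R)\}&\text{(spherical)},\\[2pt] \sup\{\operatorname{tr}(R\#A):\ E(m,A)\subseteq K,\ A\preceq(-u^\top m)R\}&\text{(rank-2)}.\end{cases}$$
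The *speed* is $G=\frac12\omega^{-q/2}\in[0,\infty]$. If $K$ is smooth and $R=\nabla^2h_K(u)$, then $\lambda_{\max}(R)\le\bar r$, and the bound on $A$ follows from (2.6). So $G$ reduces to (1.1) or (1.2).

The speed is rotation invariant and nonincreasing in $K$ and in $R$. It satisfies $G(\theta K,u,\theta R)=\theta^{1-q}G(K,u,R)$ for $\theta>0$. Moreover,
$$\theta\,\omega(K,u,R)\le\omega(K,u,\theta R)\le\omega(K,u,R)\qquad(0<\theta\le1),\tag{2.7}$$
as one sees in the rank-2 case by replacing $A$ with $\theta A$.

An *evolution* is a continuous nonincreasing family $(K_t)_{0\le t<T}$ of convex bodies. Write $h(b,t)=h_{K_t}(b)$. Let $t>0$, $u\in\mathbb S$, and $x\in K_t$ with $u^\top x=h(u,t)$. A pair $(\lambda,R)$, with $\lambda\in\mathbb R$ and $R\succ0$ on $u^\perp$, is an *upper test* at $(t,u,x)$ if, for some $M\ge0$ and all small $(a,s)\in u^\perp\times\mathbb R$,
$$h(u+a,t+s)\le(u+a)^\top x-\lambda s+\tfrac12a^\top Ra+Ms^2 .$$
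It is a *lower test* if the reverse inequality holds with $-M$ in place of $M$. The evolution is

- a *subsolution* with obstacle $D$ if $\lambda\ge G(K_t-x,u,R)$ for every upper test with $x\notin D$;
- a *supersolution* if $\lambda\le G(K_t-x,u,R)$ for every lower test;
- a *flow* with obstacle $D$ if it is both and $D\subseteq K_t$ for all $t$.

By monotonicity in $R$, a smooth evolution of positive curvature is a subsolution if its inward speed is at least (1.1) or (1.2), according to the case. It is a supersolution if its speed is at most that value.

In a ball of radius $r$, every inscribed ellipsoid has $A\preceq r^2I$, with equality for the ball itself. Hence concentric balls form a flow without obstacle when
$$r(t)^2=r(0)^2-t\quad\text{(spherical)},\qquad r(t)^4=r(0)^4-\frac{2t}{(n-1)^2}\quad\text{(rank-2)}.\tag{2.8}$$

## 3. Main results

The first two theorems hold in both the spherical and the rank-2 case. They are proved in section 5.

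**Theorem 3.1.** *Let $C_0$ be a convex body and $D\subseteq C_0$ a compact convex set, possibly empty. There are $T\in(0,\infty]$ and a flow $(K_t)_{0\le t<T}$ with $K_0=C_0$ and obstacle $D$, of which every flow with these data is a restriction. If $T<\infty$, then $\bigcap_{t<T}K_t$ has empty interior.*

We call $T$ the *lifetime*.

**Theorem 3.2.** *Let $F$ be a compact subset of a convex body $C_0$, and let $(K_t)$ be the flow of Theorem 3.1 with $D=\mathrm{c.hull}(F)$. Apply either the SDP or the LP method to a fine ball system for $F$, and let $\epsilon\to0$.*

(i) *$C^\epsilon(t)\to K_t$, uniformly on compact subintervals of $[0,T)$.*

(ii) *If $D$ has interior points, then $T=\infty$, the convergence is uniform on $[0,\infty)$, and $K_t\to D$ as $t\to\infty$.*

(iii) *If $F=\emptyset$, then $T<\infty$, and the first $k$ with $C_k=\emptyset$ is $(T+o(1))\,\epsilon^{-q}$.*

The flow does not involve $\mathcal K$. So in case (ii) the distance between the $k$th SDP and LP iterates tends to zero uniformly in $k$. In case (iii) the ratio of their iteration counts tends to one.

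The next theorem, proved in section 6, describes the constant in (iii).

**Theorem 3.3.** *Let $C_0$ be a convex body and $D=\emptyset$.*

(i) *In the spherical case, $K_t=\{x\in C_0:V_{C_0}(x)\ge t\}$, and $T$ is the squared radius of the smallest ball containing $C_0$.*

(ii) *In the rank-2 case, a ball of radius $r$ has $T=(n-1)^2r^4/2$. In general, if $a_1\ge a_2$ are the two largest semiaxes of the maximum volume ellipsoid in $C_0$, then*
$$\tfrac1{50}\,a_1a_2^3\ \le\ T\ \le\ 18n^6\,a_1a_2^3 .$$

## 4. The variance function near the boundary

In this section $K,u,R$ are as in section 2.4, the compact convex sets $Z_j$ converge to $K$, and $0<\delta_j\to0$. We write $W_j=W_{Z_j}(0)$ and $\omega=\omega(K,u,R)$. For $r>0$, let $N_r$ be the cone generated by the vectors $u+a$ with $a\in u^\perp$ and $\|a\|\le r$. Both lemmas hold for either choice of $\mathcal K$.

### 4.1. Upper estimate

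**Lemma 4.1.** *Suppose that $0\in Z_j$ and that, for some $r>0$,*
$$h_{Z_j}(u+a)\le\delta_j+\tfrac12a^\top Ra\qquad(a\in u^\perp,\ \|a\|\le r).$$
*Then $\limsup_j W_j/(2\delta_j)^{2/q}\le\omega$.*

*Proof. Spherical case.* Let $\rho>\omega$ and $B_j=B((\delta_j-\rho)u,\rho)$. Then
$$h_{B_j}(u+a)=\delta_j+\rho\big(\sqrt{1+\|a\|^2}-1\big).$$
Since $\rho>\lambda_{\max}(R)$, we have $h_{Z_j}\le h_{B_j}$ on $N_r$ after decreasing $r$. On $\mathbb S\setminus N_r$ we have $h_K(b)\le\bar r(1-u^\top b)$, while $h_{B_j}(b)\to\rho(1-u^\top b)$ uniformly, and $1-u^\top b$ is bounded away from zero. Hence $Z_j\subseteq B_j$ for large $j$, and (2.2) gives $W_j\le2\rho\delta_j$.

*Rank-2 case.* Pass to a subsequence realizing the upper limit, and let $\Sigma_j$ attain $W_j$. By (2.3), $-\Sigma_jb/\alpha\in Z_j$ whenever $\alpha>0$ and $\alpha\ge h_{Z_j}(b)$. Let $P$ be the orthogonal projection onto $u^\perp$, and put
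$$m_j=-\frac{\Sigma_ju}{2\delta_j},\qquad S_j=\frac{P\Sigma_jP}{\sqrt{2\delta_j}} .$$
Fix $w\in u^\perp$, and take $b=u+\sqrt{2\delta_j}\,w$ and $\alpha=\delta_j(1+w^\top Rw)$. For large $j$ we obtain
$$\frac{2\big(m_j-S_jw+\sqrt{2\delta_j}\,(m_j^\top w)\,u\big)}{1+w^\top Rw}\in Z_j .$$
The choice $w=0$ shows that $m_j$ is bounded. Letting $w$ run through a basis then shows that $S_j$ is bounded. We may assume that $m_j\to m$ and $S_j\to S$.

All points (2.5) now lie in $K$, so $E(m,A)\subseteq K$ for $A=SR^{-1}S$. The hypothesis gives $h_K(u+a)\le\frac12a^\top Ra$ for small $a$, so $A\preceq(-u^\top m)R$ by (2.6). Therefore
$$\frac{W_j}{\sqrt{2\delta_j}}=\operatorname{tr}S_j-\sqrt{2\delta_j}\,u^\top m_j\ \longrightarrow\ \operatorname{tr}S\le\operatorname{tr}(R\#A)\le\omega.\qquad∎$$

### 4.2. Lower estimate

**Lemma 4.2.** *Suppose that, for some $r>0$,*
$$h_{Z_j}(u+a)\ge\delta_j+\tfrac12a^\top Ra\qquad(a\in u^\perp,\ \|a\|\le r).$$
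*Then $0\in Z_j$ for large $j$, and $\liminf_j W_j/(2\delta_j)^{2/q}\ge\omega$.*

*Proof.* The normal cone of $K$ at $0$ is convex and pointed. It contains $u$, but no $u+a$ with $0<\|a\|\le r$, since $h_K(u+a)\ge\frac12a^\top Ra$. It is therefore the ray through $u$. Hence, for this or any smaller $r$, there is $c>0$ such that
$$h_K\ge2c\quad\text{and, for large }j,\quad h_{Z_j}\ge c\qquad\text{on }\mathbb S\setminus N_r.\tag{4.1}$$
In particular $h_{Z_j}>0$ on $\mathbb S$, so $0\in Z_j$.

*Spherical case.* We have $a^\top y\le\frac12a^\top Ra+\frac12y^\top R^{-1}y$ for $a\in u^\perp$. Together with (4.1), this shows that $Z_j$ contains every $y$ with
$$\|y\|\le c,\qquad u^\top y+\tfrac12y^\top R^{-1}y\le\delta_j .$$
For large $j$ it thus contains $\pm\sqrt{2\delta_j\lambda_{\max}(R)}\,e$, where $e$ is a top unit eigenvector of $R$. So $W_j\ge2\delta_j\lambda_{\max}(R)$.

Next let $z\in\operatorname{int}K$, $0<\theta<1$, and $s_j=\theta\delta_j/(-u^\top z)$. For large $j$, both $z$ and $-s_jz$ lie in $Z_j$. The measure with mean $0$ on these two points has variance $s_j\|z\|^2$. The claim follows because $\bar r=\sup_{z\in\operatorname{int}K}\|z\|^2/(-2u^\top z)$.

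*Rank-2 case.* Let $E=E(m,A)\subseteq K$ with $A\preceq\mu R$, where $\mu=-u^\top m$. We may assume $\mu>0$, since otherwise $A=0$. Put $S=R\#A$ and fix $0<\theta<1$. Decrease $r$ so that
$$\sigma=\sigma(a)=1-a^\top m/\mu\in[\theta,1/\theta]\qquad\text{for }\|a\|\le r .$$
For such $a$,
$$h_E(u+a)=\sqrt{\mu^2\sigma^2+a^\top Aa}-\mu\sigma\le\frac{a^\top Aa}{2\mu\sigma}\le\frac{a^\top Ra}{2\theta}.$$
On $\mathbb S\setminus N_r$ we have $\theta h_E\le h_K-2(1-\theta)c\le h_{Z_j}$ for large $j$. Thus $\theta E\subseteq Z_j$.

We claim that the positive semidefinite matrix
$$\Sigma_j=\theta^2\Big(\sqrt{2\delta_j}\,S+\frac{2\delta_j}{\mu}\,mm^\top\Big)$$
satisfies (2.3) for large $j$. If $b,b'\in\mathbb S\setminus N_r$, this follows from (4.1) and $\Sigma_j\to0$. By symmetry and homogeneity, it remains to treat $b=u+a$ with $\|a\|\le r$ and $b'$ arbitrary. With $w=a/(\sigma\sqrt{2\delta_j})$ in (2.5),
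$$-\Sigma_jb=\theta^2\big(2\delta_j\sigma m-\sqrt{2\delta_j}\,Sa\big)=\theta\Big(\sigma\delta_j+\frac{a^\top Ra}{2\sigma}\Big)\cdot\theta e(w).$$
The scalar factor lies between $0$ and $h_{Z_j}(b)$, and $\theta e(w)\in Z_j$. Hence $-b'^\top\Sigma_jb\le h_{Z_j}(b)h_{Z_j}(b')$, as claimed.

Consequently $W_j\ge\theta^2\sqrt{2\delta_j}\operatorname{tr}(R\#A)$ for large $j$. Let $\theta\to1$ and take the supremum over $E$. ∎

Lemma 4.1 did not use semidefiniteness, and the matrices just constructed are semidefinite. This is why SDP and LP have the same limit.

## 5. Proofs of Theorems 3.1 and 3.2

We prove a comparison principle, extract limits of the iterates, and show that every limit is a flow.

### 5.1. Comparison

**Lemma 5.1.** *Let $(K_t)$ be a subsolution with obstacle $D$ and $(L_t)$ a supersolution, both on $[0,T')$. If $K_0\subseteq L_0$ and $D\subseteq L_t$ for all $t$, then $K_t\subseteq L_t$ for all $t$.*

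*Proof. Step 1: reduction to strict inclusions.* Fix $0<t_1<T'$ and place the origin in $\operatorname{int}L_{t_1}$. For $\theta<1$ close to $1$, the family $\theta K_{t/\theta^q}$ is defined on $[0,t_1]$ and is a subsolution with obstacle $\theta D$. It suffices to treat this family and let $\theta\to1$. So we may assume that $K_0\subset\operatorname{int}L_0$ and $D\subset\operatorname{int}L_{t_1}$.

Let $h$ and $g$ be the support functions of the two families, and put $\psi(t)=\max_{u\in\mathbb S}(h-g)(u,t)$. Choose $c_0>0$ with $\psi(0)<-3c_0$ and $g-h_D>4c_0$ on $\mathbb S\times[0,t_1]$.

Suppose that $\psi$ is positive somewhere on $[0,t_1]$. Then there are $0<t'<t''<t_1$ with $\psi(t')=-3c_0$, $\psi(t'')=-2c_0$, and $\psi\in[-3c_0,-2c_0]$ in between. Fix $\eta>0$ so small that $\psi(t)-\eta/(t''-t)$ is not maximized over $[t',t'')$ at $t'$.

*Step 2: regularization.* With $s$ ranging over $[0,t_1]$ and $O$ over the rotations, define
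$$h^\gamma(u,t)=\max_s\Big\{h(u,s)-\frac{(s-t)^2}\gamma\Big\},\qquad g_\gamma(u,t)=\min_{s,O}\Big\{g(Ou,s)+\frac{(s-t)^2+\|O-I\|_F^2}\gamma\Big\}.$$
As $\gamma\to0$, uniform continuity shows that $h^\gamma\to h$ and $g_\gamma\to g$, that the optimizers satisfy $s\to t$ and $O\to I$, and that their penalty terms tend to zero. All these limits are uniform.

In smooth local coordinates, $h^\gamma$ and $-g_\gamma$ are suprema of smooth functions with uniformly bounded second derivatives. For $h^\gamma$, write $h(u,s)=\max_{x\in K_s}u^\top x$. For $g_\gamma$, substitute $O=O'O_u$, where the rotation $O_u$ depends smoothly on $u$ and sends $u$ to a fixed vector. Both functions are therefore semiconvex. By Alexandrov's theorem [7, Theorem A.2], they have second-order expansions almost everywhere.

For small $\gamma$, the function $\Psi=h^\gamma-g_\gamma-\eta/(t''-t)$ attains its maximum over $\mathbb S\times[t',t'')$ at some $(u_0,t_0)$ with $t_0>t'$. For $\beta>0$, this point is the only maximizer of
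$$\varphi=\Psi+\beta u_0^\top u-\beta(t-t_0)^2 .$$

*Step 3: Jensen's argument for global maxima.* Near $(u_0,t_0)$ use the coordinates $y=(Pu,t)$, where $P$ projects onto $u_0^\perp$. There $\varphi+\frac\Lambda2\|y\|^2$ is convex for some $\Lambda>0$. For small $p$, the global maximizers of $\varphi+p^\top y$ lie near $(u_0,t_0)$. If $y,y'$ are such maximizers for $p,p'$, then for nearby $w$,
$$\varphi(y)-p^\top(w-y)-\tfrac\Lambda2\|w-y\|^2\le\varphi(w)\le\varphi(y)-p^\top(y'-y)-p'^\top(w-y').$$
Thus $(p'-p)^\top(w-y')\le\frac\Lambda2\|w-y\|^2$. Taking $w-y'$ in the direction of $p'-p$, with length decreasing to $\|y-y'\|$, gives $\|p-p'\|\le2\Lambda\|y-y'\|$.

A Lipschitz map therefore sends the set of these maximizers onto a ball, so this set has positive measure. Choose in it a point $(\hat u,\hat t)$ where $h^\gamma$ and $g_\gamma$ both have second-order expansions. This point globally maximizes
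$$h^\gamma(u,t)-g_\gamma(u,t)+z^\top u-\chi(t)\tag{5.1}$$
for a vector $z$ and a smooth function $\chi$. By taking $\beta$ and $p$ small, we make $z$ as small as we wish and ensure $\chi'(\hat t)>0$.

*Step 4: the contradiction.* Let $s_1$ and $(s_2,O)$ be optimizers for $h^\gamma$ and $g_\gamma$ at $(\hat u,\hat t)$, with penalty terms $\pi_1,\pi_2\ge0$. The family $\tilde L_s=O^\top L_s$ is again a supersolution. Extend $h^\gamma(\cdot,\hat t+s)+\pi_1$ and $g_\gamma(\cdot,\hat t+s)-\pi_2$ from $\mathbb S$ to positively homogeneous functions $H_1(\cdot,s)$ and $H_2(\cdot,s)$. For small $s$ and all $b$,
$$h_{K_{s_1+s}}(b)\le H_1(b,s),\qquad h_{\tilde L_{s_2+s}}(b)\ge H_2(b,s),\tag{5.2}$$
with equality at $(\hat u,0)$. Maximality in (5.1) gives a constant $c$ such that
$$H_1(b,0)+z^\top b+c\|b\|\le H_2(b,0)\qquad\forall b,\tag{5.3}$$
with equality at $\hat u$. As $\gamma,z\to0$ we have $c=-\psi(\hat t)+o(1)$, so we may assume $c>0$.

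For $a\in\hat u^\perp$, write
$$H_i(\hat u+a,s)=(\hat u+a)^\top x_i-\lambda_is+\tfrac12a^\top R_ia+o(\|a\|^2)+O(\|a\||s|+s^2).$$
The optimality conditions in (5.1) and (5.3) yield
$$x_2=x_1+z+c\hat u,\qquad R_1+cI\preceq R_2,\qquad\lambda_2-\lambda_1=\chi'(\hat t)>0 .$$
By (5.2), any maximizer of $\hat u^\top x$ on $K_{s_1}$ equals $x_1$, and $R_1\succeq0$. Also $\hat u^\top x_1\ge g(\hat u,\hat t)-3c_0-o(1)>h_D(\hat u)$, so $x_1\notin D$. Since $\hat u^\top b\le\|b\|$, (5.2) and (5.3) give the global inclusion
$$K_{s_1}-x_1\subseteq\tilde L_{s_2}-x_2 .$$

Put $R=R_1+\frac c2I$, so that $0\preceq R_1\prec R\prec R_2$. These strict inequalities absorb the error terms, up to a multiple of $s^2$. Hence $(\lambda_1,R)$ is an upper test for $K$ at $(s_1,\hat u,x_1)$, and $(\lambda_2,R)$ is a lower test for $\tilde L$ at $(s_2,\hat u,x_2)$. It follows that
$$\lambda_2\le G(\tilde L_{s_2}-x_2,\hat u,R)\le G(K_{s_1}-x_1,\hat u,R)\le\lambda_1,$$
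a contradiction. ∎

### 5.2. Limits of the iterates

**Lemma 5.2.** *For a fine ball system, every sequence $\epsilon_j\to0$ has a subsequence along which $C^{\epsilon_j}(t)$ converges locally uniformly to an evolution $(K_t)_{0\le t<T}$ with $T>0$. Moreover,*

(i) *if $T<\infty$, then $\bigcap_{t<T}K_t$ has empty interior;*

(ii) *for $t>T$, the inradius of $C^{\epsilon_j}(t)$, taken as $0$ for the empty set, tends to zero.*

*Proof.* By Blaschke's selection theorem and a diagonal argument, we may assume that for each rational $t\ge0$ the sets $C^{\epsilon_j}(t)$ converge or are eventually empty. Let $T$ be the supremum of the rational times at which the limit has interior points. Then (ii) holds by monotonicity, and $T>0$ by Lemma 2.2 with $\eta=\frac12$.

Let $t_1<T$. For large $j$, the sets $C^{\epsilon_j}(t)$ with $t\le t_1$ contain a common ball of fixed radius $r$. By Lemma 2.2, the distance between those at times $t,t'\le t_1$ is at most
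$$r^{-1}\operatorname{diam}(C_0)\,\big(2|t-t'|+2\epsilon_j^q\big)^{1/q}.$$
This gives uniform convergence on $[0,t_1]$ to a continuous family. If (i) failed, Lemma 2.2 applied just before $T$ would contradict (ii). ∎

**Lemma 5.3.** *Every limit in Lemma 5.2 is a flow with obstacle $D$.*

*Proof.* Clearly $D\subseteq K_t$. Let $(\lambda,R)$ be an upper or a lower test at $(t,u,x)$. Put
$$\phi(a,s)=(u+a)^\top x-\lambda s+\tfrac12a^\top Ra\pm\big(\|a\|^4+(M+1)s^2\big),$$
with the plus sign for an upper test. Then $h(u+a,t+s)-\phi(a,s)$ has a strict local maximum (respectively, minimum) at $(0,0)$.

Write $C_k$ and $\tau$ for the iterates and the time step belonging to $\epsilon_j$. Let $(a_j,k_j)$ maximize (respectively, minimize) $h_{C_k}(u+a)-\phi(a,k\tau-t)$, with $(a,k\tau-t)$ in a small fixed closed neighborhood of $(0,0)$. Call the extreme value $\xi_j$. Uniform convergence gives $a_j\to0$, $k_j\tau\to t$, and $\xi_j\to0$.

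Let $\Phi_j$ be the positively homogeneous function with $\Phi_j(u+a)=\phi(a,k_j\tau-t)+\xi_j$. Put $u_j=(u+a_j)/\|u+a_j\|$ and $y_j=\nabla\Phi_j(u_j)$, so that $y_j\to x$. For an upper test we have, on a fixed neighborhood of $u$,
$$h_{C_{k_j}}(b)\le\Phi_j(b),\qquad h_{C_{k_j-1}}(b)\le\Phi_j(b)+(\lambda+o(1))\,\tau\,u^\top b.\tag{5.4}$$
For a lower test both inequalities are reversed. In either case the first is an equality at $u_j$.

Up to a linear function, $\Phi_j$ is independent of $j$, and its Hessian at $u$ is $R$. Choose rotations $O_j\to I$ with $O_ju=u_j$, and fix $0<\theta<1$. By Taylor's theorem there is $r>0$ such that, for large $j$ and $b=O_j(u+a)$ with $a\in u^\perp$ and $\|a\|\le r$,
$$\frac\theta2a^\top Ra\le\Phi_j(b)-b^\top y_j\le\frac1{2\theta}a^\top Ra,\qquad\theta\le u^\top b\le\frac1\theta.\tag{5.5}$$

*Upper test with $x\notin D$.* Here $\lambda\ge0$, because $K_t$ is nonincreasing. By (5.4), any maximizer of $u_j^\top y$ on $C_{k_j}$ equals $y_j$. So $y_j\in C_{k_j}$, and (2.4) and fineness give
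$$W_{C_{k_j-1}}(y_j)\ge v_{\epsilon_j}(y_j)=(1-o(1))\,\tau^{2/q}.$$
Let $\lambda'>\lambda/\theta$. By (5.4) and (5.5), Lemma 4.1 applies to the sets $Z_j=O_j^\top(C_{k_j-1}-y_j)\to K_t-x$, with $\delta_j=\lambda'\tau$ and matrix $R/\theta$. It gives $(2\lambda')^{-2/q}\le\omega(K_t-x,u,R/\theta)$. Letting $\lambda'\downarrow\lambda/\theta$ and $\theta\to1$, and using (2.7), we obtain $\lambda\ge G(K_t-x,u,R)$.

*Lower test.* We may assume $\lambda>0$. Let $0<\lambda'<\theta\lambda$. The point $y_j'=y_j+\tau^2u_j$ is not in $C_{k_j}$, since $u_j^\top y_j=h_{C_{k_j}}(u_j)$. Lemma 4.2 applies to $Z_j=O_j^\top(C_{k_j-1}-y'_j)$, with $\delta_j=\lambda'\tau$ and matrix $\theta R$. It shows first that $y_j'\in C_{k_j-1}$, so (2.4) gives
$$W_{C_{k_j-1}}(y_j')<v_{\epsilon_j}(y_j')\le\tau^{2/q}.$$
It then shows that $\omega(K_t-x,u,\theta R)\le(2\lambda')^{-2/q}$. Letting $\lambda'\uparrow\theta\lambda$ and $\theta\to1$ gives $\lambda\le G(K_t-x,u,R)$. ∎

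### 5.3. Proof of Theorem 3.1

Lemmas 5.2 and 5.3, applied to any fine ball system for $F=D$, produce a flow on some interval $[0,T)$. Let $(K'_t)$ be another flow with the same data on $[0,T')$. By Lemma 5.1, the two agree where both are defined. If $T'>T$, then the convex body $K'_T$ lies in $\bigcap_{t<T}K_t$, contrary to Lemma 5.2(i). ∎

### 5.4. Proof of Theorem 3.2

The argument just given shows that all subsequential limits have the same $T$ and the same sets $K_t$. This proves (i).

Suppose that $D$ has interior points. Then $T=\infty$ by Theorem 3.1. Given a ball $B(d,r)\supseteq D$, start (2.8) from a larger concentric ball containing $C_0$, and apply Lemma 5.1 until the radius reaches $r$. This shows that $K_t\subseteq B(d,r)$ for large $t$. Since $D$ is the intersection of the balls containing it, $K_t\to D$. Uniformity on $[0,\infty)$ follows from (i) and the inclusions $D\subseteq C^\epsilon(t)\subseteq C^\epsilon(t_1)$ for $t\ge t_1$. This proves (ii).

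Now let $F=\emptyset$. Comparison with (2.8) gives $T<\infty$. By (i), for each $t<T$ the set $C^\epsilon(t)$ is nonempty when $\epsilon$ is small.

Suppose that $C^\epsilon(t)\ne\emptyset$ for some fixed $t>T$ and arbitrarily small $\epsilon$. Choose $0<\theta<\theta'<1$ with $\theta^qt>T$. Let $\bar C_k$ be the iterates from $C_0$ for the fine system of all balls of radius $\theta\epsilon$. For small $\epsilon$ we have $\theta'^2v_\epsilon\ge\theta^2\epsilon^2$ on $C_0$. Induction using (2.4), with the monotonicity and scaling of $W$, gives
$$\theta'C_k+(1-\theta')y\subseteq\bar C_k\qquad\text{for all }y\in C_0\text{ and all }k .$$
For $k=\lfloor t/\epsilon^q\rfloor$, the set $\bar C_k$ thus contains a translate of $(1-\theta')C_0$. But $k(\theta\epsilon)^q\to\theta^qt>T$, contrary to Lemma 5.2(ii). This proves (iii). ∎

## 6. Application to the detection of infeasibility

We prove Theorem 3.3. By Theorem 3.2, we may use the system of all balls of radius $\epsilon$, for which $v_\epsilon\equiv\epsilon^2$.

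### 6.1. The spherical case

**Lemma 6.1.** *Let $C$ be compact and convex, and let $C'=\{x\in C:V_C(x)\ge\epsilon^2\}$. Then $V_{C'}=V_C-\epsilon^2$ on $C'$.*

*Proof.* The function $V_C+\|\cdot\|^2$ is concave, and it is at least $\epsilon^2+\|\cdot\|^2$ on $C'$. Jensen's inequality gives $V_{C'}\le V_C-\epsilon^2$.

Conversely, let $x\in C'$. By Carathéodory's theorem, some finitely supported measure attains $V_C(x)$. Choose one with the fewest atoms. They are affinely independent, since otherwise we could vary the weights along a dependence and remove an atom without lowering the variance. So they are the vertices of a simplex $\Delta$ and lie on a sphere $\|y-d\|=r$.

The measure on these vertices with mean $y\in\Delta$ has variance $r^2-\|y-d\|^2$. Hence
$$\Delta'=\{y\in\Delta:\ \|y-d\|^2\le r^2-\epsilon^2\}$$
contains $x$ and lies in $C'$. It contains no vertex of $\Delta$, so all its extreme points satisfy $\|y-d\|^2=r^2-\epsilon^2$. Writing $x$ as a convex combination of them gives $V_{C'}(x)\ge r^2-\epsilon^2-\|x-d\|^2=V_C(x)-\epsilon^2$. ∎

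It follows that $C_k=\{V_{C_0}\ge k\epsilon^2\}$ for every $k$. By upper semicontinuity, $K_t=\{V_{C_0}\ge t\}$. Since $V_{C_0}$ is concave and nonnegative, this set has interior points for $t<\max V_{C_0}$, and it is empty for $t>\max V_{C_0}$. So $T=\max V_{C_0}$. This maximum is the squared radius of the smallest ball containing $C_0$ [15, Theorem 1.1(b)], which proves Theorem 3.3(i).

### 6.2. The rank-2 case

The lifetime of a ball is given by (2.8). For the general bounds we use John's theorem: $C_0$ lies in the $n$-fold concentric dilate of its maximum volume ellipsoid.

*Upper bound.* In suitable coordinates $x=(x_1,x')$, we have $C_0\subseteq\{0\le x_1\le\ell,\ \|x'\|\le\rho\}$ with $\ell=2na_1$ and $\rho=na_2$. Put
$$L_t=\Big\{\|x'\|\le\rho,\ \ -\rho\le x_1\le\zeta(t)+\sqrt{4\rho^2-\|x'\|^2}\Big\},\qquad\zeta(t)=\ell-\sqrt3\rho-\frac t{6(n-1)^2\rho^3},$$
up to the time $t^*$ at which $\zeta=-2\rho$. We check that this is a supersolution.

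At a lower test the normal cone is a ray, as in the proof of Lemma 4.2. So $x$ lies on neither rim. On the side and the bottom, $\lambda=0$. On the cap, $u_1\ge\sqrt3/2$, $\lambda\le-\zeta'$, and $R\preceq2\rho I$.

For $x$ on the cap, let $E(m,A)\subseteq L_t-x$ and $w=A^{1/2}\xi$ with $\|\xi\|\le1$. Then $x+m\pm w\in L_t$, so $\|w'\|\le\rho$. Since $w\perp u$, we have $\|w\|\le\|w'\|/u_1$. Thus $A\preceq\frac43\rho^2I$, and
$$G\ge\frac3{16(n-1)^2\rho^3}\ge-\zeta'\ge\lambda .$$

Now $C_0\subseteq L_0$, while $L_{t^*}\cap C_0$ has empty interior. Lemma 5.1 gives
$$T\le t^*\le6(n-1)^2\rho^3(\ell+\rho)\le18n^6a_1a_2^3 .$$

*Lower bound.* The body $C_0$ contains a planar rectangle with sides $\sqrt2a_1$ and $\sqrt2a_2$. By (2.3), a matrix admissible within that plane remains admissible in $\mathbb R^n$ when extended by zeros. So the planar iterates of the rectangle lie in the iterates of $C_0$. By Theorem 3.2(iii), it suffices to bound the lifetime of a rectangle for $n=2$.

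First take $[-\ell/2,\ell/2]\times[-\pi/2,\pi/2]$ with $\ell\ge\pi$. Comparison with an inscribed disc gives $T\ge\pi^4/32>3$. If $\ell>4$, we also compare with Angenent's ovals [2],
$$\Omega_s=\{x:\ |x_2|<\pi/2,\ e^s\cosh x_1\le\cos x_2\},\qquad s<0 .$$
Direct differentiation shows that their curvature $\kappa$ and their inward speed both equal $\cos x_2/\sqrt{1-e^{2s}}$.

For $s\le-1$ we have $\kappa\le2$. By Blaschke's rolling theorem, every boundary point then lies on an inscribed disc of radius $\frac12$, so $G\le2\kappa$. Hence $\Omega_{1-\ell/2+2t}$ is a subsolution for $0\le t\le\ell/4-1$, and it starts inside the rectangle. Lemma 5.1 and Theorem 3.1 give $T\ge\ell/4-1$.

Together with $T>3$, this yields $T\ge3\ell/16$ for all $\ell\ge\pi$. The lifetime is homogeneous of degree four. So a rectangle with sides $\ell\ge w$ has
$$T\ge\frac{3\ell w^3}{16\pi^3}\ge\frac{\ell w^3}{200}.$$
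Substituting $\ell=\sqrt2a_1$ and $w=\sqrt2a_2$ completes the proof of Theorem 3.3. ∎

## 7. Further discussion: linear and rank-1 inequalities

Two representations from [13] remain. They use linear inequalities, and rank-1 inequalities $(b^\top x-\alpha)(b^\top x-\beta)\le0$ with $\alpha\le b^\top x\le\beta$ on $C_k$. Neither produces motion on any time scale.

**Proposition 7.1.** *For a fine ball system and either of these representations, the SDP and LP iterates converge to $C_0$ as $\epsilon\to0$, uniformly in $k$.*

*Proof.* The iterates are nested. This is clear for linear inequalities, and follows for rank-1 inequalities by letting $\alpha\to-\infty$ in (2.1).

Let $x\in B(d,\epsilon)\subseteq C_k$. Choose a unit vector $e\perp x-d$ and put $\Sigma=\epsilon^2ee^\top$. Then $\operatorname{tr}\Sigma\ge v_\epsilon(x)$, and
$$b^\top\Sigma b\le\epsilon^2\|b\|^2-\big(b^\top(x-d)\big)^2\le(\beta-b^\top x)(b^\top x-\alpha)$$
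for every rank-1 valid inequality. Linear inequalities do not restrict $\Sigma$. So $x\in C_{k+1}$. Every iterate therefore contains the union of the balls of radius $\epsilon$ in $C_0$, and this union converges to $C_0$. ∎

## 8. Concluding remarks

For fine ball systems, the seven representations of [13] have exactly three continuum limits. The linear and rank-1 representations do not move. The four that contain the spherical inequalities follow (1.1), and the rank-2 representation follows (1.2). In each case the limit is the same for SDP and LP.

We have not obtained a rate of convergence in $\epsilon$. We also do not know whether the rank-2 flow becomes smooth, or whether it becomes round before it vanishes. Finally, fineness excludes coverings by balls centered on a lattice of mesh comparable to $\epsilon$. There $v_\epsilon/\epsilon^2$ oscillates, and finding the limit becomes a homogenization problem.
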